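# A GAUSS–LUCAS THEOREM FOR GAUSSIAN PROCESS VARIANCE: SHARP RADII FOR BOUNDARY SEARCH IN SAFE BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe Bayesian optimization becomes cheaper if the most uncertain safe parameter is sought only on the boundary of the safe set. This shortcut rests on the expectation that the posterior variance has no local maximum far from the data. We determine how far is far enough. For the Gaussian kernel with $n$ observations and noise variance $\lambda$, every critical point of the variance lies within

$$\min\Big\{\sqrt{n-1},\ \tfrac1\pi\sqrt{2\ln(1+n/\lambda)}\Big\}$$

lengthscales of the convex hull of the data, for every design and dimension. In each dimension $D\ge2$, this radius is sharp up to an additive constant, both without noise and at any fixed noise level. In dimension one, the radius is zero. For the usual Matérn kernels, it is bounded independently of $n$ and $\lambda$. For additive Gaussian kernels, with which the shortcut was proposed, it is infinite: three observations in a fixed bounded set can produce a local maximum arbitrarily far away.

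## 1 INTRODUCTION

When a controller is tuned on hardware, each trial must use parameters that are already believed to be safe. Safe Bayesian optimization (BO) certifies such parameters with a Gaussian process (GP) and enlarges the certified set by testing uncertain points in it (Sui et al., 2015; 2018; Berkenkamp et al., 2016). Selecting these points can be expensive. SAFECTRLBO (Wang et al., 2024), which uses additive kernels (Duvenaud et al., 2011), reduces the cost by maximizing the variance over the safe boundary alone.

Wang et al. (2024, Theorems 4.1 and D.3) argue that the variance increases from the data towards the boundary when the region between them is "sufficiently large". Their argument uses the ordinary Gaussian kernel and treats the displacements from the different observations as equal. A later revision notes that monotonicity can fail and imposes a geometric condition. This leaves a basic question: *how far outside the data can the posterior variance have a local maximum?* The Gauss–Lucas theorem confines the critical points of a polynomial to the convex hull of its zeros. We seek its counterpart for the variance, whose zeros in the noise-free case are the observations.

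**Related work.** The attraction of variance-based acquisition functions to the boundary is well documented (Siivola et al., 2018). Bånkestad et al. (2026) explain it by the truncation of correlation neighborhoods and measure it on random designs. Lederer et al. (2019) bound the variance from above near the data. Cai et al. (2024, Corollary 3.6) bound it from below far from the data, in terms of the norm of the interpolation weights.

A second line of work shows that the Gaussian kernel can give a very small variance where there are no observations (Vazquez & Bect, 2010; Yarotsky, 2013; Karvonen & Oates, 2026). The cause is analytic continuation, whose stability is studied by Batenkov et al. (2019) and Trefethen (2020), among others. Our lower bounds use the same mechanism. These earlier results concern the size of the variance or of an extrapolation error. To our knowledge, no earlier result controls the sign of the variance gradient for arbitrary designs.

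**Our contributions.** 1) We prove a dimension-free gradient inequality for the Gaussian kernel, which confines all critical points to an explicit neighborhood of the convex hull. 2) We construct local maxima within a constant distance of the edge of this neighborhood, with and without noise. 3) We show that no such neighborhood exists for additive Gaussian kernels, while one of constant width suffices for Matérn kernels.

## 2 PROBLEM STATEMENT

Consider a zero-mean GP with kernel $k$, a design $a_1,\dots,a_n\in\mathbb R^D$, and noise variance $\lambda\ge0$. Put $\mathbf K=[k(a_i,a_j)]$, $\mathbf M=\mathbf K+\lambda\mathbf I$ and $\mathbf k(a)=[k(a,a_i)]_{i\le n}$. Repeated points are allowed when $\lambda>0$. When $\lambda=0$, we require $\mathbf K$ to be invertible. The posterior variance is

$$\sigma_n^2(a)=k(a,a)-\mathbf k(a)^\top\mathbf M^{-1}\mathbf k(a). \tag{1}$$

With posterior mean $\mu_n$, confidence width $\beta>0$ and threshold $h$, the safe set in a compact domain $\mathcal A$ is $\mathcal S_n=\{a\in\mathcal A:\mu_n(a)-\beta\sigma_n(a)\ge h\}$. The safe boundary $\mathcal B_n$ is the subset where equality holds. Let $\mathcal C_n$ be the convex hull of the design.

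**Definition 2.1.** *A pocket is a nonempty bounded open set $U$ with $\max_{\overline U}\sigma_n>\max_{\partial U}\sigma_n$.*

**Definition 2.2.** *The pocket radius $R(n,\lambda)$ is the supremum of $\operatorname{dist}(U,\mathcal C_n)$ over all designs of $n$ points and all their pockets $U$. It is zero if there are no pockets.*

Thus $R(n,\lambda)$ is the smallest distance from the hull beyond which boundary search finds the maximum variance of every compact region, whatever the design.

## 3 KERNELS AND THE POSTERIOR VARIANCE

### 3.1 Kernels

Distances are measured in lengthscales. With $z(t)=e^{-t^2/2}$, we consider three families:

- The Gaussian kernel is $k(a,a')=z(|a-a'|)$.
- An additive Gaussian kernel is $k(a,a')=\sum_{\emptyset\ne I\subseteq\{1,\dots,D\}}c_I\prod_{j\in I}z(a^{(j)}-a'^{(j)})$, with all $c_I\ge0$ and all $c_{\{j\}}>0$. This includes the first-order kernel and the sum of all orders used in SAFECTRLBO.
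- The Matérn kernel is $k(a,a')\propto r^\nu K_\nu(r)$, where $r=|a-a'|$ and $K_\nu$ is the modified Bessel function.

### 3.2 Basic identities

Let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space (RKHS). We use the standard worst-case description of the variance (see Kanagawa et al., 2018), in the form

$$\sigma_n(a)=\sup\Big\{f(a):\ \|f\|_k^2+\lambda^{-1}\sum_i f(a_i)^2\le1\Big\}. \tag{2}$$

For $\lambda>0$, this follows from (1) by the Woodbury identity. For $\lambda=0$, the constraint means $\|f\|_k\le1$ and $f(a_i)=0$ for all $i$.

For the Gaussian kernel and any center $b$, the functions $(a-b)^\alpha e^{-|a-b|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis of the RKHS (Steinwart et al., 2006). By Cauchy–Schwarz, every $f$ with $\|f\|_k\le1$ therefore extends to an entire function with

$$|f(\zeta)|\le e^{|\operatorname{Im}\zeta|^2},\qquad\zeta\in\mathbb C^D. \tag{3}$$

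Such an $f$ is 1-Lipschitz on $\mathbb R^D$, because $2-2k(a,b)\le|a-b|^2$. By (2), so is $\sigma_n$.

Finally, let $v$ be a unit vector, $w=\mathbf M^{-1}\mathbf k(a)$ and $m_i=-\partial_v\ln k(a,a_i)$. Differentiating (1) and substituting $\mathbf k(a)=\mathbf Mw$ gives

$$\partial_v\sigma_n^2(a)=2\,w^\top\operatorname{diag}(m_1,\dots,m_n)\,\mathbf Mw. \tag{4}$$

Moving away from all observations makes every $m_i$ positive. This alone does not determine the sign of (4), since $w$ can have entries of both signs.

## 4 THEORETICAL RESULTS

Table 1 summarizes the results. Throughout, $L=\ln(1+n/\lambda)$, with $L=\infty$ when $\lambda=0$.

Table 1: The pocket radius. The $O(1)$ terms are bounded as $n\to\infty$.

| Kernel | Setting | $R(n,\lambda)$ |
|---|---|---|
| Gaussian | $D=1$ | $0$ |
| Matérn, $2\nu\in\mathbb N$ | any $D$ and $\lambda$ | $O(1)$ |
| Gaussian | $D\ge2$, fixed $\lambda>0$ | $\frac1\pi\sqrt{2L}-O(1)$ |
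| Gaussian | $D\ge2$, $\lambda=0$ | $\sqrt n-O(1)$ |
| Additive Gaussian | $D\ge2$, $n=3$, any $\lambda$ | $\infty$ |

For a unit vector $v$, write $d_v(a)=\min_i\langle v,a-a_i\rangle$. If $a\notin\mathcal C_n$ and $v$ points towards $a$ from the nearest point of $\mathcal C_n$, then $d_v(a)=\operatorname{dist}(a,\mathcal C_n)$.

### 4.1 Gaussian kernels

Let $\kappa$ be the spectral condition number of $\mathbf M$. Let $\xi_n\le2\sqrt{n-1}$ be the largest zero of the $n$th Hermite polynomial for the weight $e^{-s^2/2}$. Since $\ln\kappa\le L$,

$$\rho:=\min\Big\{\frac{\xi_n}2,\ \frac{\sqrt{2\ln\kappa}}\pi\Big\}\ \le\ \min\Big\{\sqrt{n-1},\ \frac{\sqrt{2L}}\pi\Big\}. \tag{5}$$

**Theorem 4.1.** *For the Gaussian kernel, every design, every $a\in\mathbb R^D$ and every unit vector $v$,*

$$\partial_v\sigma_n^2(a)\ \ge\ 2\big(d_v(a)-\rho\big)\big(1-\sigma_n^2(a)\big). \tag{6}$$

*In particular, every critical point of $\sigma_n^2$ lies within distance $\rho$ of $\mathcal C_n$.*

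Every pocket contains a critical point, so the right side of (5) bounds $R(n,\lambda)$. For $n=100$ and $\lambda=10^{-2}$, the bound is below $1.37$ lengthscales in every dimension. The proof is in Appendix A.1.

**Theorem 4.2.** *For the Gaussian kernel with $D=1$ and any $\lambda\ge0$, the derivative of $\sigma_n^2$ is negative to the left of $\mathcal C_n$ and positive to its right.*

The exact Gauss–Lucas property therefore holds on the line (Appendix A.2). In higher dimensions, however, Theorem 4.1 is sharp.

**Theorem 4.3.** *Consider the Gaussian kernel with $D\ge2$, and fix $\delta\in(0,1/2)$. There are constants $c,C>0$, a bounded open set $U$ and a point $a^*\in U$, depending only on $D$ and $\delta$, with the following property. In each case below, provided $r_0>0$, some design of $n$ points satisfies*

$$\sigma_n\le\delta\ \text{ on }\partial U,\qquad\sigma_n(a^*)\ge1-\delta,\qquad\operatorname{dist}(U,\mathcal C_n)\ge r_0 .$$

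*(a) $0\le\lambda\le n^{-4n}$ and $r_0=\sqrt n-C$. Here the design can have diameter at most $\delta$.*

*(b) $\lambda>0$, $n\ge CL\ln L$ and $r_0=\frac1\pi\sqrt{2L}-C$.*

*(c) $n$ and $\lambda$ are arbitrary, and $r_0=c\min\{\sqrt n,\sqrt L\}-C$.*

For fixed $\lambda>0$, case (b) applies to all large $n$. The construction places the observations on a rational curve which, far away, winds densely over $\partial U$. Analytic continuation carries the information along the curve, and an algebraic relation keeps it from reaching $a^*$. The proof is in Appendix A.3.

### 4.2 Additive Gaussian and Matérn kernels

**Theorem 4.4.** *Fix an additive Gaussian kernel with $D\ge2$, and fix $\lambda\ge0$. There is a bounded set that contains, for every $T$, a three-point design with a pocket at distance at least $T$ from its hull. Hence $R(3,\lambda)=\infty$.*

When only one parameter moves away from the data, the other additive components stay correlated with the observations. A negative interpolation weight can then take effect at any distance (Appendix A.4).

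**Theorem 4.5.** *For the Matérn kernel with $2\nu\in\{1,2,\dots\}$, there is $C=C(\nu,D)$ such that $\partial_v\sigma_n^2(a)>0$ whenever $d_v(a)>C$, for every design and every $\lambda\ge0$. Hence $R(n,\lambda)\le C$.*

This covers the usual choices $\nu=1/2,\,3/2,\,5/2$. The proof is in Appendix A.5.

### 4.3 Consequences for safe expansion

For the Gaussian kernel, Theorem 4.1 gives an unconditional version of the boundary rule: every maximizer of $\sigma_n$ over $\mathcal S_n$ lies on $\mathcal B_n\cup\partial\mathcal A$ or within distance $\rho$ of $\mathcal C_n$.

Tight clustering of the data does not remove the second alternative from this argument. In Theorem 4.3(a), the design has diameter at most $\delta$. Yet along the ray from any observation through $a^*$, the standard deviation rises to at least $1-\delta$ and then falls to at most $\delta$.

The guarantee may cover only a thin part of the safe set. Integrating (6) along outward normals gives $1-\sigma_n^2(a)\le e^{-(d-\rho)^2}$ for $d=\operatorname{dist}(a,\mathcal C_n)\ge\rho$. Suppose that $\lambda=0$, $h\ge0$, and $\beta$ bounds the RKHS norm of the safety function. Then $\mu_n\le\beta\sqrt{1-\sigma_n^2}$, so safe points have $\sigma_n^2\le1/2$ and hence $d\le\rho+\sqrt{\ln2}$. Justifying boundary search on the rest of the safe set requires more information about the design.

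## 5 CONCLUSION

We determined how far from the observations the GP variance can have a local maximum. For the Gaussian kernel, the distance is now known up to an additive constant, both without noise and at fixed noise. It is bounded for the usual Matérn kernels and unbounded for additive Gaussian kernels.

Two limitations remain. Between the regimes of Theorem 4.3(a) and (b), we obtain the order of the radius but not its leading constant. Also, the lower bounds concern worst-case designs and general search regions. We do not claim that a particular safe BO algorithm generates these designs, or that their pockets lie in its safe set.

# A DETAILED PROOFS

We twice use the Poisson inequality (Garnett, 2007). If $F$ is bounded and holomorphic in the right half-plane, with almost-everywhere boundary values $F(\mathrm is)$, then

$$\ln|F(t)|\le\frac t\pi\int_{\mathbb R}\frac{\ln|F(\mathrm is)|}{t^2+s^2}\,ds,\qquad t>0. \tag{7}$$

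## A.1 Proof of Theorem 4.1

The first lemma compares exponential sums with polynomials, in the manner of the Chebyshev-system arguments of Borwein & Erdélyi (1995).

**Lemma A.1.** *Let $F(s)=\sum_{i=1}^nb_ie^{x_is}$, with $b_i\in\mathbb R$ and $x_i\le0$. For $s\sim\mathcal N(0,1)$, we have $\mathbb E[sF(s)^2]\le\xi_n\mathbb E[F(s)^2]$.*

*Proof.* Since $\xi_n$ increases with $n$, we may merge equal exponents and assume that the $x_i$ are distinct. Let $V$ be the span of the $e^{x_is}$. The Harish-Chandra–Itzykson–Zuber formula (Itzykson & Zuber, 1980) states that

$$\det[e^{x_is_j}]_{i,j\le n}=c_n\prod_{i<j}(x_j-x_i)(s_j-s_i)\int_{\mathrm U(n)}\exp\Big(\sum_{i,j}x_is_j|\Omega_{ij}|^2\Big)\,d\Omega,$$

where $c_n>0$ and $d\Omega$ is Haar measure on the unitary group. In particular, a nonzero element of $V$ has at most $n-1$ distinct real zeros. Letting $s_n=s$ vary also shows that, for any distinct $s_1,\dots,s_{n-1}$, the space $V$ contains a function

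$$W(s)\prod_{j<n}(s-s_j),\qquad W>0\text{ nonincreasing}. \tag{8}$$

Here $W$ is nonincreasing because $x_i\le0$. Using fewer exponents gives the same statement with fewer prescribed zeros.

Let $F$ maximize $\mathbb E[sF^2]/\mathbb E[F^2]$ over $V\setminus\{0\}$, with value $\theta$. Then $\mathbb E[(s-\theta)FH]=0$ for all $H\in V$. If $F$ had at most $n-2$ distinct real zeros, then $(s-\theta)F$ would change sign at most $n-1$ times. An $H\in V$ with exactly the same sign changes would contradict this orthogonality.

So $F$ has $n-1$ distinct zeros and is a multiple of (8). Write $F=PW$ with $\deg P=n-1$. Since $W$ is positive and nonincreasing,

$$\mathbb E[(s-\xi_n)P^2W^2]\le W(\xi_n)^2\,\mathbb E[(s-\xi_n)P^2]\le0 .$$

The last step uses $n$-point Gauss–Hermite quadrature, which is exact in degree $2n-1$ and has positive weights and nodes at most $\xi_n$. ∎

**Lemma A.2.** *Suppose that the first coordinates $x_i$ of the design points are nonpositive, and put $\mathbf X=\operatorname{diag}(x_i)$. Then $c^\top\mathbf X\mathbf Mc\le\rho\,c^\top\mathbf Mc$ for all $c\in\mathbb R^n$.*

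*Proof.* Normalize $c^\top\mathbf Mc=1$. Put $\phi(u)=(2/\pi)^{D/4}e^{-|u|^2}$ and $\psi(u)=\sum_ic_i\phi(u-a_i)$. The product $\phi(u-a_i)\phi(u-a_j)$ equals $\mathbf K_{ij}$ times the density of $\mathcal N\big(\frac{a_i+a_j}2,\frac14\mathbf I\big)$. Hence

$$c^\top\mathbf Kc=\int\psi^2,\qquad c^\top\mathbf X\mathbf Kc=\int u_1\psi^2 .$$

Fix $u_2,\dots,u_D$ and set $s=2u_1$. Then $\psi^2=e^{-s^2/2}F(s)^2$, with $F$ as in Lemma A.1. Applying that lemma and integrating over $u_2,\dots,u_D$ gives $c^\top\mathbf X\mathbf Kc\le\frac{\xi_n}2c^\top\mathbf Kc$. Since $\lambda c^\top\mathbf Xc\le0$, we obtain $c^\top\mathbf X\mathbf Mc\le\xi_n/2$.

For the second bound, define the entire function

$$E(t)=\sum_{i,j}c_ic_j\mathbf M_{ij}e^{t(x_i+x_j)}=e^{-t^2/2}\int e^{2tu_1}\psi(u)^2\,du+\lambda\sum_ic_i^2e^{2tx_i}.$$

It satisfies $E(0)=1$ and $E'(0)=2c^\top\mathbf X\mathbf Mc$. For $\operatorname{Re}t\ge0$, the first expression gives $|E(t)|\le\|\mathbf M\|\,|c|^2\le\kappa$. For real $s$, the second gives $|E(\mathrm is)|\le e^{s^2/2}$. By (7),

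$$\frac{\ln E(t)}t\le\frac1\pi\int_{\mathbb R}\frac{\min\{s^2/2,\ \ln\kappa\}}{s^2}\,ds=\frac2\pi\sqrt{2\ln\kappa},\qquad t>0.$$

Letting $t\downarrow0$ gives $c^\top\mathbf X\mathbf Mc\le\sqrt{2\ln\kappa}/\pi$. ∎

*Proof of Theorem 4.1.* Rotate and translate so that $v=e_1$ and $\max_ix_i=0$. Then $m_i=\langle v,a-a_i\rangle=d_v(a)-x_i$. By (4) and Lemma A.2,

$$\partial_v\sigma_n^2(a)=2d_v(a)\,w^\top\mathbf Mw-2w^\top\mathbf X\mathbf Mw\ge2\big(d_v(a)-\rho\big)\,w^\top\mathbf Mw .$$

Finally, $w^\top\mathbf Mw=1-\sigma_n^2(a)$, and this is positive because $\mathbf k(a)\ne0$. ∎

## A.2 Proof of Theorem 4.2

By translation and reflection, it suffices to prove $(\sigma_n^2)'(0)<0$ when all $a_i>0$.

First let $\lambda=0$ and $a_1<\dots<a_n$. With $w=\mathbf K^{-1}\mathbf k(0)$, put

$$H(t)=e^{t^2/2}\Big(k(t,0)-\sum_iw_ik(t,a_i)\Big)=1-\sum_iw_ie^{-a_i^2/2}e^{a_it}.$$

Then $(\sigma_n^2)'(0)=2H'(0)$, $H(a_i)=0$ for all $i$, and $H(-\infty)=1$. The derivative $H'$ is a nonzero sum of at most $n$ exponentials, so it has at most $n-1$ real zeros. By Rolle's theorem, they all lie in $(a_1,a_n)$. Thus $H'$ has constant sign on $(-\infty,a_1)$. That sign is negative, since $H$ passes from $1$ to $0$.

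For $\lambda>0$, we use the determinantal averaging identity known from Nyström approximation (see Fanuel et al., 2021). Write (1) as a ratio of determinants and expand both in powers of $\lambda$:

$$\sigma_n^2(a)=\frac{\sum_I\lambda^{n-|I|}\det(\mathbf K_I)\,\sigma_I^2(a)}{\sum_I\lambda^{n-|I|}\det(\mathbf K_I)} .$$

Here $I$ ranges over index sets without repeated design points, and $\sigma_I^2$ is the noise-free variance given those points. The weights are positive and do not depend on $a$. The empty set contributes a constant, and every other term has a negative derivative at $0$. ∎

## A.3 Proof of Theorem 4.3

Let $\mathcal G$ be the class of functions $g$ that are holomorphic near the closed right half-plane and satisfy $|g(\zeta)|\le e^{(\operatorname{Im}\zeta)^2}$ on it. Fix $A\ge1$ and $\epsilon\in(0,1)$. Call nodes $\zeta_1,\dots,\zeta_n>0$ *controlling* if

$$g\in\mathcal G\ \text{ and }\ \sum_i|g(\zeta_i)|^2\le\lambda\quad\Longrightarrow\quad|g|\le\epsilon\ \text{ on }[1,A].$$

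We first find distant controlling nodes, and then transfer them to a curve in $\mathbb R^D$.

**Lemma A.3.** *Fix $\omega\in(0,1]$ and put $r=\sqrt n-\ln(4/\epsilon)$. For all sufficiently large $n$ and all $\lambda\le n^{-4n}$, the nodes $\zeta_i=r-\omega i/n$ are controlling.*

*Proof.* Let $P$ be the Lagrange interpolant of $g$ at the nodes. On the disc $|\zeta-r|\le r$, for large $n$,

$$|P|\le n\sqrt\lambda\,(2rn/\omega)^{n-1}\le\epsilon/2 .$$

For $|t|\le1$, define

$$H(t)=(g-P)\big(r(1-t)\big)\,e^{-r^2(1-t^2)/2}.$$

At $t=e^{\mathrm i\theta}$, the real part of $r^2(1-t^2)/2$ is $r^2\sin^2\theta$. This is the squared imaginary part of $r(1-t)$, so $|H|\le2$ on the unit circle.

The function $H$ vanishes at the $n$ points $t_i=\omega i/(nr)\in(0,1/r]$. Let $\zeta=r(1-t)\in[1,A]$. For $r\ge A+1$, we have $t_i\le t\le1-1/r$. Each Blaschke factor $(t-t_i)/(1-tt_i)$ then lies in $[0,t]$, so the maximum principle gives $|H(t)|\le2t^n$. Using $\ln t\le-(1-t^2)/2$,

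$$|(g-P)(\zeta)|\le2\exp\big(-(n-r^2)(1-t^2)/2\big)\le\epsilon/2 .$$

The last step uses $1-t^2\ge1/r$ and $n-r^2\ge2r\ln(4/\epsilon)$. ∎

**Lemma A.4.** *There is $C_1=C_1(A,\epsilon)$ such that the following holds. If $\lambda>0$, $r\ge C_1$, $1+1/r\le b\le2$, and*

$$n\ge C_1r^2\ln\frac3{b-1},\qquad\ln\frac n\lambda\ge\frac{\pi^2}2br^2+C_1r,$$

*then there are $n$ controlling nodes in $[r,\infty)$.*

*Proof.* Take $C_1\ge2A$, and set

$$T=r\ln\frac3{b-1},\qquad\Lambda=\frac{\pi^2}4\Big(b+\frac{2A}r\Big)\Big(r^2+r\ln\frac1\epsilon\Big)=\frac{\pi^2}4br^2+O(r).$$

*Step 1: the nodes force $|g|\le e^{-\Lambda}$ on $[r,T]$.* Cover $[r,T]$ by the intervals $[jr,(j+1)r]$ for $1\le j\le J=\lceil T/r\rceil$. On each interval take $m+1$ Chebyshev points, where $m=\lceil(r^2+\Lambda)/\ln2\rceil+3=O(r^2)$.

The Bernstein ellipse of parameter $2$ around each interval lies in the right half-plane, and $|g|\le e^{r^2}$ inside it. The interpolation error is therefore at most $4e^{r^2}2^{-m}\le e^{-\Lambda}/2$, and the Lebesgue constant is at most $m+1$ (Trefethen, 2013, Theorems 8.2 and 15.2).

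For large $C_1$, the total number of points is $N=J(m+1)\le n$. Use each at least $\lfloor n/N\rfloor$ times. Then $|g|\le\sqrt{2N\lambda/n}$ at each point. The interpolants are consequently bounded by $e^{-\Lambda}/2$ as soon as

$$\ln(n/\lambda)\ge2\Lambda+\ln\big(8N(m+1)^2\big)=\tfrac{\pi^2}2br^2+O(r).$$

This holds for large $C_1$.

*Step 2: continuation to $[1,A]$.* For $\operatorname{Re}t>0$, define

$$Z(t)=r\int_0^1\frac{t^2}{t^2+u^2}\,du=\frac{rt}{2\mathrm i}\big(\log(t+\mathrm i)-\log(t-\mathrm i)\big).$$

This function extends continuously to the imaginary axis, except at $\pm\mathrm i$, with

$$Z(\mathrm is)=\frac{rs}2\ln\Big|\frac{1+s}{1-s}\Big|+\frac{\mathrm i\pi rs}2\,\mathbf 1_{|s|<1}.$$

It tends to $r$ at infinity and equals $\frac r2\ln\frac1{|t\mp\mathrm i|}+O(1)$ near $\pm\mathrm i$. The maximum principle thus gives $\operatorname{Re}Z\ge0$, and $\operatorname{Im}Z$ is bounded. Hence $g\circ Z$ is bounded and holomorphic in the right half-plane.

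For $|s|\ge b$, the integral formula gives $r\le Z(\mathrm is)\le Z(\mathrm ib)\le T$. Therefore

$$\ln|g(Z(\mathrm is))|\le\begin{cases}\pi^2r^2s^2/4,&|s|<1,\\ 0,&1<|s|<b,\\ -\Lambda,&|s|\ge b.\end{cases}$$

By (7) and the inequality $\arctan x\ge x/(1+x)$ for $x\ge0$,

$$\ln|g(Z(t))|\le\frac{\pi r^2t}2-\frac{2\Lambda}\pi\arctan\frac tb\le\frac{\pi r^2t}2-\frac{2\Lambda t}{\pi(b+t)},\qquad t>0. \tag{9}$$

For $0<t\le1$, the value $Z(t)=rt\arctan(1/t)$ lies between $\pi rt/4$ and $\pi rt/2$. Every point of $[1,A]$ is thus $Z(t)$ for some $t\in[2/(\pi r),\,2A/r]$. For such $t$, the definition of $\Lambda$ bounds (9) by $-\frac{\pi rt}2\ln\frac1\epsilon\le\ln\epsilon$. ∎

**Lemma A.5.** *For $D\ge2$ and $\delta\in(0,1/2)$, there are a bounded open set $U$, a point $a^*\in U$, a number $A\ge1$, and a curve*

$$\gamma(\zeta)=-\zeta e_1+\eta\big(1/(1+\zeta)\big),$$

*where $\eta$ is a real polynomial map into $\mathbb R^D$, such that:*

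*(i) every point of $\partial U$ is within $\delta/2$ of $\gamma([1,A])$;*

*(ii) some $f$ in the Gaussian RKHS vanishes on $\gamma([0,\infty))$ and satisfies $\|f\|_k\le1$ and $f(a^*)\ge1-\delta$.*

*Proof.* Write points as $(x,y,w)\in\mathbb R\times\mathbb R\times\mathbb R^{D-2}$, omitting $w$ if $D=2$. Define

$$U_0=\Big\{0<y<1-|w|^2,\quad\frac{1-|w|^2-y}{2+\sqrt y}<x<\frac{1-|w|^2-y}{2-\sqrt y}\Big\},$$

$$\Phi(u,w)=\Big(\frac{1-u^2-w\cdot w}{2+u},\ u^2,\ w\Big),\qquad q(x,y,w)=x^2y-(1-|w|^2-y-2x)^2 .$$

The set $U_0$ is nonempty, open and bounded. Its two bounding graphs meet where $y=0$ or $y=1-|w|^2$. Taking $u=\pm\sqrt y$ shows that $\partial U_0$ is the image under $\Phi$ of the closed unit ball of $\mathbb R^{D-1}$. Direct substitution gives $q\circ\Phi=0$. On $U_0$ we have $|1-|w|^2-y-2x|<x\sqrt y$, so $q>0$ there.

Fix $a^0\in U_0$. For a scale $S\ge2$, put $U=SU_0$, $a^*=Sa^0$ and

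$$f_S(a)=\frac{q(a/S)}{q(a^0)}\,e^{-|a-a^*|^2/2}.$$

Then $f_S(a^*)=1$. As $S\to\infty$, the polynomial factor, expanded in powers of $a-a^*$, tends coefficientwise to $1$. The orthonormal basis in Section 3.2 gives $\|f_S\|_k\to1$. Fix $S$ with $\|f_S\|_k\le1/(1-\delta)$, and put $f=(1-\delta)f_S$. This function vanishes on the image of $S\Phi$.

Choose finitely many points $(u_l,w_l)$ in the unit ball, with distinct $u_l$, whose images under $S\Phi$ are $\delta/2$-dense in $\partial U$. By Lagrange interpolation, there is a real polynomial map $p$ with $p(u_l)=w_l$ and $p(-2)=0$. Define

$$\gamma(\zeta)=S\,\Phi\big(u,p(u)\big),\qquad u=-2+\frac{3S}{1+\zeta}.$$

Then (ii) holds. The interval $u\in[-1,1]$ corresponds to $\zeta\in[S-1,3S-1]$, so (i) holds with $A=3S$.

The first coordinate of $\gamma$ is $\frac{1+\zeta}3\big(1-u^2-p(u)\cdot p(u)\big)$. The last factor is a polynomial in $1/(1+\zeta)$ with constant term $-3$. The other coordinates are polynomials in $1/(1+\zeta)$. Hence $\gamma$ has the stated form. ∎

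*Proof of Theorem 4.3.* Take the objects of Lemma A.5. For $\operatorname{Re}\zeta\ge0$, we have $|\operatorname{Im}\eta(1/(1+\zeta))|\le C_2/|1+\zeta|$ for some constant $C_2$, because $\eta(0)$ is real. Since $|\operatorname{Im}\zeta|\le|1+\zeta|$,

$$|\operatorname{Im}\gamma(\zeta)|^2\le(\operatorname{Im}\zeta)^2+C_3,\qquad C_3=2C_2+C_2^2 .$$

Set $\epsilon=\delta e^{-C_3}/2$. Take controlling nodes $\zeta_i$ and use the design $a_i=\gamma(\zeta_i)$.

If $f$ satisfies the constraint in (2), then (3) shows that $g=e^{-C_3}f\circ\gamma$ belongs to $\mathcal G$. Moreover, $\sum_i|g(\zeta_i)|^2\le\lambda$. Hence $\sigma_n\le\delta/2$ on $\gamma([1,A])$. Property (i) and the Lipschitz bound give $\sigma_n\le\delta$ on $\partial U$. Property (ii) and (2) give $\sigma_n(a^*)\ge1-\delta$.

The first coordinate is positive on $U$, whereas that of $\gamma(\zeta)$ is $-\zeta+O(1)$. Therefore

$$\operatorname{dist}(U,\mathcal C_n)\ge\min_i\zeta_i-O(1).$$

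It remains to choose the nodes. By enlarging $C$, the condition $r_0>0$ ensures that $n$, $L$ and $r$ below are as large as needed. In particular, $\ln(n/\lambda)\ge L-1$ when $\lambda>0$.

For (a), use Lemma A.3. The derivative $\gamma'$ is bounded on $[0,\infty)$, so a small fixed $\omega$ gives diameter at most $\delta$. The design points are distinct, because the first coordinate of $\gamma$ is eventually strictly decreasing.

For (b), use Lemma A.4 with $r=\sqrt{2L}/\pi-C_4$ and $b=1+1/r$. Its first condition follows from $n\ge CL\ln L$. Its second holds for large $C_4$, since $L=\frac{\pi^2}2(r+C_4)^2$.

For (c), use Lemma A.4 with $b=2$ and $r=c\min\{\sqrt n,\sqrt L\}$, for a small constant $c$. If $\lambda=0$, use (a) instead. ∎

## A.4 Proof of Theorem 4.4

Write $a=(t,y)\in\mathbb R\times\mathbb R^{D-1}$. Separating the terms that involve the first coordinate gives

$$k(a,a')=A(y-y')+z(t-t')\,B(y-y').$$

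Put $c=c_{\{1\}}$, $k_0=k(a,a)$ and $\alpha=k_0+\lambda-c>0$. For $s>0$ and $\epsilon\in[0,1]$, take the design

$$(0,y_1),\quad(0,y_2),\quad(\epsilon,y_3),\qquad y_1=s\mathbf 1,\quad y_2=-s\mathbf 1,\quad y_3=3s\mathbf 1,$$

and denote its matrix by $\mathbf M_\epsilon$. On the cube $Y=[-s,s]^{D-1}$, let $\mathbf A(y)$ and $\mathbf B(y)$ have entries $A_i=A(y-y_i)$ and $B_i=B(y-y_i)$. Define

$$Q_\epsilon(t,y)=k_0-\sigma_3^2(t,y),\qquad q_\epsilon(t)=\min_{y\in Y}Q_\epsilon(t,y),\qquad w^\epsilon=\mathbf M_\epsilon^{-1}\mathbf A .$$

As $t\to\infty$, $Q_\epsilon(t,\cdot)$ converges uniformly on $Y$ to $Q_\epsilon(\infty,\cdot)=\mathbf A^\top\mathbf M_\epsilon^{-1}\mathbf A$. We choose $s$, then $T$, then $\epsilon$, so that $Q_\epsilon$ has an interior minimum beyond $t=T$.

*Choice of $s$.* On $\partial Y$, either $A_1$ or $A_2$ is at least $\min_jc_{\{j\}}$. Since all kernel terms are nonnegative,

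$$Q_\epsilon(t,y)\ge c_0:=\frac{\min_jc_{\{j\}}^2}{3k_0+\lambda}\qquad\text{for all }t\text{ and all }y\in\partial Y. \tag{10}$$

As $s\to\infty$, we have $\mathbf M_0\to\alpha\mathbf I+c\mathbf 1\mathbf 1^\top$, whose inverse is $\alpha^{-1}\big(\mathbf I-\frac c{\alpha+3c}\mathbf 1\mathbf 1^\top\big)$. Also, $A_3\le e^{-2s^2}A_1$ on $Y$. Uniformly on $Y$, it follows that $|w^0|=O(A_1+A_2)$ and

$$\frac{w_3^0}{A_1+A_2}\to-\frac c{\alpha(\alpha+3c)},\qquad\frac{\mathbf 1^\top w^0}{A_1+A_2}\to\frac1{\alpha+3c}.$$

Moreover, $q_0(\infty)\le Q_0(\infty,0)\to0$. Thus $\mathbf A\to0$ uniformly over the minimizers of $Q_0(\infty,\cdot)$. Since all $c_{\{j\}}>0$, every one-dimensional factor in the $y$ variables tends to zero at these minimizers, and so $\mathbf B\to c\mathbf 1$ there. We can therefore fix $s$ such that

$$q_0(\infty)<c_0,\qquad w_3^0<0\ \text{ on }Y,\qquad\mathbf B^\top w^0>0\ \text{ at every minimizer of }Q_0(\infty,\cdot).$$

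*Choice of $T$.* Expanding the quadratic form gives

$$Q_0(T,y)\ge Q_0(\infty,y)+2z(T)\,\mathbf B^\top w^0 .$$

Where $\mathbf B^\top w^0>0$, this exceeds $q_0(\infty)$. On the remaining compact subset of $Y$, the function $Q_0(\infty,\cdot)$ exceeds $q_0(\infty)$ by a fixed positive amount. Hence $q_0(T)>q_0(\infty)$ for all large $T$. Fix any such $T$.

*Choice of $\epsilon$.* By continuity, for a small $\epsilon>0$ the matrix $\mathbf M_\epsilon$ is invertible and

$$q_\epsilon(\infty)<\min\{c_0,\ q_\epsilon(T)\},\qquad w_3^\epsilon<0\ \text{ on }Y. \tag{11}$$

Let $y^*$ minimize $Q_\epsilon(\infty,\cdot)$. Since $z(t)=o(z(t-\epsilon))$ as $t\to\infty$,

$$Q_\epsilon(t,y^*)=q_\epsilon(\infty)+\big(2w_3^\epsilon(y^*)B_3(y^*)+o(1)\big)\,z(t-\epsilon).$$

Thus $Q_\epsilon(t^*,y^*)<q_\epsilon(\infty)$ for some $t^*>T$. Choose $T'>t^*$ so large that $q_\epsilon(T')>Q_\epsilon(t^*,y^*)$.

By this choice, (10) and (11), the function $Q_\epsilon$ exceeds $Q_\epsilon(t^*,y^*)$ on the whole boundary of $U=(T,T')\times\operatorname{int}Y$. So $U$ is a pocket, at distance at least $T-1$ from the hull. The design lies in $[0,1]\times[-s,3s]^{D-1}$, which does not depend on $T$. ∎

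## A.5 Proof of Theorem 4.5

The argument is a weighted Gårding inequality. Embedding $\mathbb R^D$ in $\mathbb R^{D+1}$ does not change the variance, so we may assume that $s=\nu+D/2$ is an integer. The spectral density is proportional to $(1+|\xi|^2)^{-s}$. The RKHS is therefore the Sobolev space $H^s(\mathbb R^D)$ (Wendland, 2005, Chapter 10), with

$$\langle f,g\rangle_k=\sum_{|\alpha|\le s}b_\alpha\int\partial^\alpha f\,\partial^\alpha g,\qquad b_\alpha>0 .$$

Take $a=0$ and $v=-e_1$. All design points then have first coordinate at least $d=d_v(a)$, which we take to be large. Since $(r^\nu K_\nu)'=-r^\nu K_{\nu-1}$, the coefficients in (4) are $m_i=m_0(a_i)$, where

$$m_0(y)=\frac{y_1}{|y|}\,\chi(|y|),\qquad\chi=\frac{K_{\nu-1}}{K_\nu}.$$

For each fixed order $\mu$, we have $K_\mu(\zeta)=\sqrt{\pi/(2\zeta)}\,e^{-\zeta}\big(1+O(1/|\zeta|)\big)$ as $\zeta\to\infty$ in the right half-plane. By Cauchy's estimates, each derivative of $\ln\chi(r)$ is $O(1/r)$. Hence all derivatives of $\ln m_0$ of orders $1,\dots,s$ are $O(1/d)$ on $\{y_1\ge d/2\}$.

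Fix a smooth function $\theta\ge1/2$ that is constant on $(-\infty,0]$ and equals the identity on $[1,\infty)$. Put

$$m(y)=m_0\big(d\,\theta(y_1/d),\,y_2,\dots,y_D\big).$$

This function is positive and bounded, and $m(a_i)=m_i$. By the chain rule, $|\partial^\alpha m|\le C'm/d$ for $1\le|\alpha|\le s$, where $C'$ depends only on $\nu$ and $D$.

Let $\psi=\sum_iw_ik(\cdot,a_i)$. Then $m\psi\in H^s$. The reproducing property, Leibniz's rule and Cauchy–Schwarz with weight $m$ give

$$w^\top\operatorname{diag}(m_i)\,\mathbf Kw=\langle m\psi,\psi\rangle_k\ge\Big(1-\frac Cd\Big)\sum_{|\alpha|\le s}b_\alpha\int m\,|\partial^\alpha\psi|^2,$$

with $C=C(\nu,D)$. Suppose that $d>C$. If $\lambda=0$, then $\psi\ne0$ and the right side is positive. If $\lambda>0$, the right side is nonnegative and the additional term $\lambda\sum_im_iw_i^2$ is positive. In both cases, (4) gives $\partial_v\sigma_n^2(a)>0$. ∎
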